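\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\lmin}{\bar\lambda}
\newcommand{\ul}{u^*_\lambda}
\newcommand{\fedsn}{\textsc{FedSN}}
\newcommand{\solve}{\textnormal{\textsc{Solve}}}

\title{\textbf{A Short Analysis of the Federated Stochastic Newton Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Bullins, Patel, Shamir, Srebro and Woodworth for \fedsn{}, a distributed stochastic Newton method for quasi-self-concordant objectives. The algorithm and its hyperparameters are unchanged. We show that each round of one-shot averaging is an exact regularized Newton-type step taken with a perturbed gradient, so that no trust-region subproblem has to be analyzed. The proof also removes one term from the bound, and it does not need the iterates to stay within their initial distance of the minimizer.
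\end{abstract}

\section{Introduction}

Suppose that $M$ machines minimize a convex function $F$ in $R$ rounds of communication, each making $K$ stochastic oracle queries per round. If $F$ is quadratic, it is very effective to run SGD separately on every machine and average once \citep{woodworth}. The method \fedsn{} of \citet{bullins} carries this benefit over to quasi-self-concordant objectives, such as the logistic loss, by applying one-shot averaging to a sequence of regularized quadratic models. In the notation of Section~\ref{sec:prelim}, their Theorem~1 states that for $K\ge175$ and $R\ge\tilde\Omega(1)$,
\begin{equation}\label{eq:original}
\E F(x_T)-F^*\le HB^2\Big(e^{-R/\tilde O(\alpha B)}+e^{-K/O(1)}\Big)+\tilde O\Big(\frac{\sigma B}{\sqrt{MK}}+\frac{HB^2}{KR}+\frac{\rho B^2}{\sqrt K R}\Big).
\end{equation}

Their proof, the only one we know of, is a chain of reductions between suboptimality bounds. It starts from a regularized quadratic, passes to a ball-constrained quadratic, accounts for the clipping of the step, and reaches $F$ through the trust-region analysis of \citet{karimireddy}. It uses fourteen lemmas, four of them quoted from other papers.

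\subsubsection*{Our results}
We prove \eqref{eq:original} from three lemmas. The main point is that SGD on a quadratic is a linear recursion. Its averaged output can therefore be written exactly as $-S^{-1}(\nabla F(x)+n)$, where $S$ behaves like a regularized Hessian and $n$ is small. Two Taylor bounds then describe how a step changes the function value and the distance to the minimizer, and one potential function combines these into the rate.

Section~\ref{sec:results} states the lemmas and Theorem~\ref{thm:main}, which gives \eqref{eq:original} without the term $e^{-K/O(1)}$. Section~\ref{sec:compare} relates the argument to earlier ones. The appendices contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

We write $\nrm\cdot$ for the Euclidean norm, $\nrm u_A^2=u^\top Au$ for $A\succeq0$, and $\nrm X_{L^2}=(\E\nrm X^2)^{1/2}$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(RK(1+\alpha B))$. The following collects Assumptions A1 and A2 of \citet{bullins}.

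\begin{assumption}\label{ass}\
\begin{enumerate}[label=(\alph*),itemsep=0.1em]
\item $F:\R^d\to\R$ is convex, $H$-smooth and three times differentiable. It is $\alpha$-quasi-self-concordant: $|\nabla^3F(x)[v,u,u]|\le\alpha\nrm v\,\nabla^2F(x)[u,u]$ for all $x,u,v$.
\item $F$ attains its minimum $F^*$ at a point $x^*$ with $\nrm{x_0-x^*}\le B$.
\item For a fresh sample $z$, the oracles $g(x;z)$ and $h(x,u;z)$ are unbiased for $\nabla F(x)$ and $\nabla^2F(x)u$, with mean squared errors at most $\sigma^2$ and $\rho^2\nrm u^2$.
\end{enumerate}
\end{assumption}

Bullins et al.\ write (b) as $\nrm{x^*}\le B$, which places the origin at the initial point. Their proof uses it in this sense, and \eqref{eq:original} could not hold for an arbitrarily distant $x_0$. We take $H,B>0$ throughout.

Quasi-self-concordance enters only through the following case of \citet[Proposition~1]{bach}:
\begin{equation}\label{eq:taylor}
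\tfrac13\nrm u_{\nabla^2F(x)}^2\le F(x+u)-F(x)-\nabla F(x)^\top u\le\tfrac34\nrm u_{\nabla^2F(x)}^2\qquad\text{if }\alpha\nrm u\le1.
\end{equation}
To see it, note that $\psi(s)=\nabla^2F(x+su)[u,u]$ satisfies $|\psi'|\le\psi$, so $e^{-s}\psi(0)\le\psi(s)\le e^s\psi(0)$. The middle expression equals $\int_0^1(1-s)\psi(s)\,ds$, and thus lies between $e^{-1}\psi(0)$ and $(e-2)\psi(0)$.

\section{Main results}\label{sec:results}

We first recall the method \citep[Algorithms 1--4]{bullins}. For a number of iterations $T\ge1$, put $L=\log(TK)$. The hyperparameters are the following, where our $r,\xi$ are their $\bar r,\bar\xi$:
\begin{gather*}
r=\min\Big\{\frac{32BL}{T},\frac1{5\alpha}\Big\},\qquad \xi=e^{\alpha r}\in[1,1.23],\qquad D=B+5Tr\le161BL,\\
\lmin=\max\Big\{\tfrac{2eH}{K-2},\ \tfrac{2\rho}{\sqrt K},\ \tfrac{32eH\log51200}{K},\ \tfrac{4\rho\sqrt{2\log51200}}{\sqrt K},\ \tfrac{320\sqrt2\rho}{\sqrt{MK}},\ \tfrac{320\sigma}{r\sqrt{MK}},\ \tfrac{8eH}{K-16}\Big\},\\
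N=\Big\lceil1+\frac52\log\frac{HD}{3\lmin r}\Big\rceil,\qquad
C=\Big\lceil8\log\Big(\lceil\log_2N\rceil\Big(4+\frac{eH}{\lmin}+\frac{80HD}{\lmin r}\Big)\Big)\Big\rceil.
\end{gather*}
We always assume $K\ge175$. All we need to know about $\lmin$ is that
\begin{equation}\label{eq:lmin}
\lmin\ge\max\Big\{\frac{900H}K,\ \frac{18\rho}{\sqrt K},\ \frac{320\xi\rho}{\sqrt{MK}},\ \frac{320\sigma}{r\sqrt{MK}}\Big\},
\end{equation}
and that the two sides agree up to a constant factor. For $\lambda\ge\lmin$, the stepsizes and weights are
\[
\eta_k=\frac4{\lambda s_k},\quad w_k=(s_k-1)\mathbf 1_{\{k\ge K/2\}},\quad\text{where}\quad s_k=a+(k-K/2)_+,\quad a=8\max\Big\{1+\frac{\xi H}\lambda,\frac{\rho^2}{\lambda^2}\Big\}.
\]
By \eqref{eq:lmin}, $8\le a\le K/17$. The original schedule has a second branch for $K\le a/4$, which is therefore never used.

\medskip\hrule\smallskip
\noindent$\solve(x,\lambda)$. Each machine starts from $u_0=0$ and, for $k=0,\dots,K-1$, sets
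\[
u_{k+1}=u_k-\eta_k\big(\xi h(x,u_k;z_k')+\lambda u_k+g(x;z_k)\big).
\]
The fresh samples $z_k,z_k'$ are independent (Case~1) or equal (Case~2). Return the average over machines of $\frac1W\sum_{k=1}^Kw_ku_k$, where $W=\sum_{k=1}^Kw_k$.

\smallskip\hrule\smallskip
\noindent\fedsn{}$(x_0)$. For $t=0,\dots,T-1$ do the following, and then return $x_T$.
\begin{enumerate}[itemsep=0.1em,topsep=0.3em]
\item \emph{Search.} The candidates are $\lmin(3/2)^i$ for $0\le i<N$. While any remain, let $\lambda$ be their median, make a batch of $C$ calls to $\solve(x_t,\lambda)$, and apply the first rule that fits:
\begin{itemize}[itemsep=0pt,topsep=0.2em]
\item if more than half of the outputs have norm in $[\frac32r,\frac72r]$, select $\lambda$ and stop searching;
\item if more than half have norm at most $\frac52r$, keep only the candidates below $\lambda$;
\item if more than half have norm above $\frac52r$, keep only the candidates above $\lambda$;
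\item otherwise end the iteration with $x_{t+1}=x_t$.
\end{itemize}
If the candidates run out, select $\lambda=\lmin$.
\item \emph{Step.} Make a new call $\tilde u=\solve(x_t,\lambda)$ and set $x_{t+1}=x_t+\min\{1,5r/\nrm{\tilde u}\}\,\tilde u$.
\end{enumerate}
\hrule\medskip

Each call to \solve{} takes one round. Since $\lmin\ge H/K$ and $D/r\le6T+5\alpha B$, both $N$ and $C$ are $O(\log(TK(1+\alpha B)))$, so $R$ rounds allow $T=\tilde\Theta(R)$ iterations.\footnote{The value printed by Bullins et al.\ is $T=\lfloor\frac R{4\zeta}\log^2\frac R\zeta\rfloor$ with $\zeta=\Theta(\log^2(K(1+\alpha B)))$. This is $\tilde\Theta(R)$, but it exceeds $R$ for very large $R$, so the logarithm was presumably meant to divide. Theorem~\ref{thm:main} holds for every $T$ and covers both readings.}

Let $\Delta_t=F(x_t)-F^*$. Steps have length at most $5r$, so all iterates lie in the ball of radius $D$ about $x^*$. On this ball $\nrm{\nabla F}\le HD$, and so
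\begin{equation}\label{eq:crude}
\Delta_t\le HD^2/2,\qquad\Delta_{t+1}\le\Delta_t+5rHD.
\end{equation}
The formula for $C$ requires $N\ge2$, that is, $HD>3\lmin r$, and we assume this from now on. Otherwise \eqref{eq:crude} gives $\Delta_T\le\frac32\lmin rD$, which already implies Theorem~\ref{thm:main}.

In the next definition and the three lemmas, Assumption~\ref{ass} is in force and we condition on $x_t$. We write
\[
A=\nabla^2F(x_t),\qquad b=\nabla F(x_t),\qquad G_\lambda=\xi A+\lambda I,\qquad\ul=-G_\lambda^{-1}b.
\]

\begin{definition}\label{def}
Let $\lambda\ge\lmin$. A \emph{$\lambda$-Newton step} is a random vector $\tilde u=-S^{-1}(b+n)$, where $S$ is a deterministic symmetric matrix commuting with $A$ and, for some number $\mu\in[\lambda,1.001\lambda]$,
\[
G_\lambda\preceq S\preceq\frac\mu\lambda G_\lambda,\qquad S\succeq\mu I,\qquad\nrm n_{L^2}\le\frac{\lmin}{21}\big(r+\nrm\ul\big).
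\]
We call $\lambda$ \emph{admissible} if $\nrm\ul\le4r$ and, in addition, $\nrm\ul\ge\frac54r$ or $\lambda=\lmin$.
\end{definition}

In a common eigenbasis of $S$ and $A$, one reads off that the noiseless part $v=-S^{-1}b$ satisfies
\begin{equation}\label{eq:v}
\nrm v\le\nrm\ul,\qquad\nrm{v-\ul}\le\nrm\ul/1000,\qquad\nrm{\tilde u-v}\le\nrm n/\mu.
\end{equation}

The first lemma, proved in Appendix~\ref{app:step}, says that up to noise an admissible step either lowers $F$ substantially or moves toward $x^*$.

\begin{lemma}\label{lem:step}
Let $\tilde u$ be a $\lambda$-Newton step with $\lambda$ admissible, let $x_{t+1}=x_t+\min\{1,5r/\nrm{\tilde u}\}\tilde u$, and put $\kappa=1+\alpha D$. There is a number $\delta\ge\mu r^2$ such that
\begin{align}
\E\Delta_{t+1}&\le\Delta_t-\delta/9+\lmin r^2/2,\label{eq:value}\\
\tfrac\mu2\,\E\big[\nrm{x_{t+1}-x^*}^2-\nrm{x_t-x^*}^2\big]&\le\kappa\delta-\Delta_t+\lmin rD/4.\label{eq:dist}
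\end{align}
\end{lemma}

It remains to check that \fedsn{} takes such steps. We treat the search in Appendix~\ref{app:search} and one-shot averaging in Appendix~\ref{app:sgd}.

\begin{lemma}\label{lem:search}
Suppose that $\solve(x_t,\lambda)$ returns a $\lambda$-Newton step for every $\lambda\ge\lmin$. Then the search selects an admissible $\lambda$, except with probability at most $p=\lmin r/(40HD)$.
\end{lemma}

\begin{lemma}\label{lem:sgd}
In both Cases 1 and 2, $\solve(x_t,\lambda)$ returns a $\lambda$-Newton step for every $\lambda\ge\lmin$.
\end{lemma}

Together the lemmas show that $\Delta_t^{1/2}\exp(\nrm{x_t-x^*}^2/(2B^2))$ contracts in expectation until $\Delta_t$ reaches the noise level. This gives the theorem, which we prove in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, under Assumption~\ref{ass}, for all $K\ge175$ and $T\ge1$ and in both Cases 1 and 2, the output of \fedsn{} satisfies
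\begin{equation}\label{eq:main}
\E F(x_T)-F^*\le\frac{HB^2}2\,\mathbf 1_{\{T<c(1+\alpha B)L^3\}}+cL^3\Big(\frac{\sigma B}{\sqrt{MK}}+\frac{HB^2}{KT}+\frac{\rho B^2}{\sqrt KT}\Big).
\end{equation}
In particular, for $T=\tilde\Theta(R)$ and $R\ge\tilde\Omega(1)$,
\[
\E F(x_T)-F^*\le HB^2\exp\Big(-\frac R{\tilde O(\alpha B)}\Big)+\tilde O\Big(\frac{\sigma B}{\sqrt{MK}}+\frac{HB^2}{KR}+\frac{\rho B^2}{\sqrt KR}\Big).
\]
\end{theorem}

\section{Comparison with related analyses}\label{sec:compare}

\subsubsection*{Comparison with the original proof}
The use of Markov's inequality, majority votes and the grid ratio in Lemma~\ref{lem:search} comes from \citet[Appendix~B]{bullins}, and we have only condensed it. The rest takes a different route. We never bound the suboptimality of a quadratic, so constrained minimizers, Lagrange multipliers and conversions between error criteria do not appear. The bias of SGD is absorbed into $S$. It need not be maximized over $\lambda$, and it leaves no term $e^{-K/O(1)}$ behind. We have not optimized constants or powers of $L$, and \eqref{eq:main} has more logarithmic factors than the intermediate estimates of Bullins et al.

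\subsubsection*{Comparison with trust-region and regularized Newton analyses}
We borrow from \citet{karimireddy} the device of applying a lower Taylor bound on the segment from $x_t$ to $x^*$. \citet{doikov} showed that, with exact derivatives, regularization can replace the trust region for quasi-self-concordant functions. The rates of Karimireddy et al.\ and of Doikov's basic method depend on the diameter of the initial sublevel set, which Assumption~\ref{ass} does not control.

The proof of Lemma~2 in \citet{bullins} puts $B$ in place of this diameter. That step uses $\nrm{x_t-x^*}\le B$ for all $t$, whereas only $\nrm{x_t-x^*}\le D$ is established there. Our potential function serves to close this gap. If the stronger bound were granted, \eqref{eq:key} below would hold with $\kappa=1+\alpha B$ and give $\Delta_t\le(B/r+\kappa)\delta$, so that \eqref{eq:value} alone would be a contraction. Inequality \eqref{eq:dist} is an inexact form of the distance decrease known for proximal steps \citep{rockafellar} and for exact minimization over balls \citep{carmon,gruntkowska}. Stopped potentials are also a standard tool for stochastic trust-region methods \citep{blanchet}.

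\subsubsection*{Comparison with analyses of averaged SGD}
Unrolling the linear recursion, as we do for Lemma~\ref{lem:sgd}, is classical \citep{polyak}, and \citet{neu} relate the mean of averaged SGD to ridge regularization. What matters here is to measure the noise as a perturbation of the gradient. It is then $O(\lmin r)$ for every admissible $\lambda$, however large.

\section{Conclusion}
The guarantee for \fedsn{} follows from an exact formula for one-shot averaging and two inequalities for a single step. Since the inner solver enters only through Definition~\ref{def}, the same proof applies to any other solver whose output has that form.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

\begin{proof}
Write $\tilde u=v+\omega$ and $\theta=\min\{1,5r/\nrm{\tilde u}\}$, and set $\delta=\max\{\nrm v_S^2,\mu r^2\}$. By admissibility and \eqref{eq:v}, we have $\nrm v\le4r$ and $\nrm n_{L^2}\le\lmin r/4$. Moreover $\nrm v\ge r$ or $\mu\le2\lmin$, so $\delta\le\nrm v_S^2+2\lmin r^2$.

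\emph{Value.} Since $\alpha\nrm{\theta\tilde u}\le1$, $A\preceq S$ and $b=-Sv$, the upper bound in \eqref{eq:taylor} gives
\[
\Delta_{t+1}-\Delta_t\le\theta\big(b^\top\tilde u+\tfrac34\nrm{\tilde u}_S^2\big)
=\theta\big(-\tfrac14\nrm v_S^2+\tfrac12v^\top S\omega+\tfrac34\nrm\omega_S^2\big)
\le-\tfrac\theta8\nrm v_S^2+\tfrac54\nrm\omega_S^2.
\]
Here $\E\nrm\omega_S^2\le\E\nrm n^2/\lmin\le\lmin r^2/16$. By Markov's inequality, $\E\theta\ge\Pr(\nrm\omega\le r)\ge15/16$. This proves \eqref{eq:value}.

\emph{Distance.} Let $y=x^*-x_t$. Convexity gives $F(x_t+y/\kappa)-F(x_t)\le-\Delta_t/\kappa$. Since $\alpha\nrm{y/\kappa}\le1$, the lower bound in \eqref{eq:taylor} then yields
\[
\Delta_t+\frac{\nrm y_A^2}{3\kappa}\le-b^\top y=\mu v^\top y+v^\top(S-\mu I)y\le\mu v^\top y+\kappa\nrm v_{S-\mu I}^2+\frac{\nrm y_{S-\mu I}^2}{4\kappa}.
\]
As $0\preceq S-\mu I\preceq\frac\mu\lambda\xi A\preceq\frac43A$, the last term is at most $\nrm y_A^2/(3\kappa)$. Hence
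\begin{equation}\label{eq:key}
\Delta_t-\kappa\delta\le\mu v^\top y-\kappa\mu\nrm v^2\le\tfrac\mu2\big(\nrm y^2-\nrm{y-v}^2\big).
\end{equation}
The actual step $\theta\tilde u$ is the projection of $\tilde u$ onto a ball containing $v$, so $\nrm{\theta\tilde u-v}\le\nrm\omega\le\nrm n/\mu$. Using $\nrm{y-\theta\tilde u}\le D$, we get $\nrm{y-\theta\tilde u}^2\le\nrm{y-v}^2+2D\nrm n/\mu$. Taking expectations and combining with \eqref{eq:key} proves \eqref{eq:dist}.
\end{proof}

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

\begin{proof}
Let $m(\lambda)=\nrm\ul/r$. Diagonalizing $A$ shows that $m(\lambda)$ is nonincreasing, and that $\lambda m(\lambda)$ is nondecreasing and at most $\nrm b/r\le HD/r$.

Call an output \emph{accurate} if $|\nrm{\tilde u}/r-m|\le(1+m)/10$. By \eqref{eq:v},
\[
\nrm{\tilde u-\ul}_{L^2}\le\big(\tfrac1{21}+\tfrac1{1000}\big)(1+m)r\le(1+m)r/20,
\]
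so each output is accurate with probability at least $3/4$. By Hoeffding's inequality, a batch lacks a strict majority of accurate outputs with conditional probability at most $e^{-C/8}$. There are at most $2\lceil\log_2N\rceil$ batches, and $2\lceil\log_2N\rceil e^{-C/8}\le p$. We may therefore suppose that every batch has an accurate majority.

If the first rule selects $\lambda$, then some accurate output has norm in $[\frac32r,\frac72r]$. Thus $\frac{14}{11}\le m(\lambda)\le4$, and $\lambda$ is admissible.

If the first rule does not apply, then $m(\lambda)\notin[2,3]$. The accurate majority triggers the second rule when $m(\lambda)<2$ and the third when $m(\lambda)>3$. So the fourth rule is never used and, by monotonicity, no candidate with $m\in[2,3]$ is ever discarded.

Consequently, if the candidates run out, none of them had $m\in[2,3]$. The largest candidate is at least $HD/(3r)$, because $\frac52\log\frac32>1$. It therefore has $m\le3$, and so $m<2$. Passing to the next smaller candidate multiplies $m$ by at most $3/2$, so $m$ cannot jump over $[2,3]$. Hence $m(\lmin)<2$, and $\lmin$ is admissible.
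\end{proof}

\section{Proof of Lemma~\ref{lem:sgd}}\label{app:sgd}

\begin{proof}
Write $G=G_\lambda$, and let $\gamma$ range over $[\lambda,\lambda+\xi H]$, which contains its spectrum. The definition of $a$ gives $\eta_k\gamma\le1/2$ and $\eta_k\rho^2\le\lambda/2$. On each machine,
\[
u_{k+1}=(I-\eta_kG)u_k-\eta_k(b+n_k),
\]
where the oracle errors $n_k$ are martingale differences. In both sampling cases, $\nrm{n_k}_{L^2}\le\sigma+\xi\rho\nrm{u_k}_{L^2}$ by the triangle inequality. Let $\bar n_k$ be the average of $n_k$ over machines. Unrolling the recursion gives
\[
\tilde u=-\sum_{j=0}^{K-1}c_j(G)(b+\bar n_j),\qquad c_j=\frac{\eta_jP_j}W,\qquad P_j(\gamma)=\sum_{k=j+1}^Kw_k\prod_{j<i<k}(1-\eta_i\gamma).
\]
With $f=\sum_jc_j$, we take $S=f(G)^{-1}$, $\mu=1/f(\lambda)$ and $n=\sum_jSc_j(G)\bar n_j$.

\emph{The matrix.} The function $f$ is positive and nonincreasing. By telescoping,
\[
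\gamma f(\gamma)=1-\frac1W\sum_{k=1}^Kw_k\prod_{i<k}(1-\eta_i\gamma),
\]
which is nondecreasing and at most $1$. Only indices $k\ge K/2$ carry weight, so it is at least $1-(1-4/a)^{K/2}\ge1-e^{-34}$. Thus $\lambda\le\mu\le1.001\lambda$ and $\max\{\gamma,\mu\}\le1/f(\gamma)\le\mu\gamma/\lambda$. These are the required bounds on $S$.

\emph{The oracle errors.} Let $\nu=\max_{k<K}\nrm{n_k}_{L^2}$, which is finite, and let $V_k=\E\nrm{u_k-\E u_k}^2$. Then
\[
\rho^2V_{k+1}\le(1-\eta_k\lambda)^2\rho^2V_k+\eta_k^2\rho^2\nu^2\le\big(1-\tfrac32\eta_k\lambda\big)\rho^2V_k+\tfrac12\eta_k\lambda\nu^2,
\]
so $\rho^2V_k\le\nu^2/3$ by induction. Also $\E u_k=(I-\prod_{i<k}(I-\eta_iG))\ul$ has norm at most $\nrm\ul$. Therefore $\nu\le\sigma+\xi\rho\nrm\ul+\xi\nu/\sqrt3$. Since $\xi/\sqrt3\le5/7$, this and \eqref{eq:lmin} give
\[
\nu\le3.5\big(\sigma+\xi\rho\nrm\ul\big)\le\tfrac{3.5}{320}\sqrt{MK}\,\lmin\big(r+\nrm\ul\big).
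\]

\emph{Their coefficients.} We claim that $P_j\le\lambda s_j^2/(2\gamma)$. This holds for $P_K=0$, and it passes from $j$ to $j-1$ because
\[
P_{j-1}=w_j+(1-\eta_j\gamma)P_j\le s_j+\frac{\lambda s_j^2}{2\gamma}-2s_j\le\frac{\lambda(s_j-1)^2}{2\gamma}\le\frac{\lambda s_{j-1}^2}{2\gamma}.
\]
Hence $\gamma c_j(\gamma)\le2s_j/W$, and $Sc_j(G)$ has operator norm at most $2.002\,s_j/W$. Comparing sums with integrals gives $W\ge K^2/8$ and $(\sum_{j<K}s_j^2)^{1/2}\le a\sqrt K+\sqrt{K^3/24}\le0.27K^{3/2}$. Finally, the $\bar n_j$ are martingale differences, and $\E\nrm{\bar n_j}^2\le\nu^2/M$ because the machines are independent. Thus
\[
\nrm n_{L^2}\le2.002\cdot8\cdot0.27\,\frac\nu{\sqrt{MK}}\le\frac{\lmin}{21}\big(r+\nrm\ul\big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Say that a search \emph{succeeds} if it selects an admissible $\lambda$. By Lemmas~\ref{lem:search} and~\ref{lem:sgd}, each search fails with conditional probability at most $p\le1/120$. The step uses fresh samples, so Lemma~\ref{lem:step} applies conditionally on the outcome of a successful search. Using \eqref{eq:value} after a success and \eqref{eq:crude} after a failure, we get
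\begin{equation}\label{eq:drift}
\E[\Delta_{t+1}\mid x_0,\dots,x_t]\le\Delta_t+\lmin r^2/2+5rHDp\le\Delta_t+\lmin r^2.
\end{equation}
Let $\varepsilon=2\lmin rD^2/B$, so that $T\lmin r^2\le\varepsilon$. Since $D\le161BL$ and $r\le32BL/T$,
\[
\varepsilon=O(L^3)\Big(\frac{\sigma B}{\sqrt{MK}}+\frac{HB^2}{KT}+\frac{\rho B^2}{\sqrt KT}\Big).
\]
Summing \eqref{eq:drift} gives $\E\Delta_T\le HB^2/2+\varepsilon$. This proves \eqref{eq:main} when $T<10^9(1+\alpha B)L^3$.

Now let $T\ge10^9(1+\alpha B)L^3$. Then $r=32BL/T$ and $D\ge160B$. Put $q=r/B$ and $\beta=10rD/B^2$. We have $q(D/B)^2(1+\alpha B)\le10^{-3}$, and hence
\[
\kappa\beta\le1/100,\qquad\beta^2\le q/10,\qquad q\le\beta/10.
\]
Define
\[
\Psi_t=\Delta_t^{1/2}\exp\Big(\frac{\nrm{x_t-x^*}^2}{2B^2}\Big),\qquad Z=\frac{\nrm{x_{t+1}-x^*}^2-\nrm{x_t-x^*}^2}{B^2},
\]
and note that $|Z|\le\beta$. We claim that
\begin{equation}\label{eq:contract}
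\E[\Psi_{t+1}\mid x_0,\dots,x_t]\le e^{-q/16}\,\Psi_t\qquad\text{whenever }\Delta_t>\varepsilon.
\end{equation}

\emph{After a success.} Condition on the past and on the selected $\lambda$. By Cauchy--Schwarz, \eqref{eq:value} and the bound $\lmin r^2/(2\varepsilon)\le q/20$,
\[
\Big(\frac{\E\Psi_{t+1}}{\Psi_t}\Big)^2\le\frac{\E\Delta_{t+1}}{\Delta_t}\,\E e^Z\le\exp\Big(-\frac\delta{9\Delta_t}+\frac q{20}+\log\E e^Z\Big).
\]
If $\kappa\delta\ge\Delta_t/4$, then $\delta/(9\Delta_t)\ge2\beta$, and the exponent is at most $-\beta+q/20\le-q/2$. Otherwise \eqref{eq:dist}, together with $\lmin rD\le\Delta_t$ and $\delta\ge\mu r^2$, gives
\[
\E Z\le-\frac{\Delta_t}{\mu B^2}\le-\frac{q^2\Delta_t}\delta.
\]
Since $e^Z\le1+Z+\beta^2$, the AM--GM inequality bounds the exponent by
\[
-\frac\delta{9\Delta_t}-\frac{q^2\Delta_t}\delta+\frac q{20}+\beta^2\le-\frac{2q}3+\frac{3q}{20}\le-\frac q2.
\]
In both cases $\E\Psi_{t+1}\le e^{-q/4}\Psi_t$.

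\emph{After a failure.} Let $J=HD^2/\Delta_t$. By \eqref{eq:crude} and $5r/D\le\beta/2$, we have $J\ge2$ and
\[
\Psi_{t+1}/\Psi_t\le e^{\beta/2}(1+\beta J/2)^{1/2}\le1+\beta J.
\]
Moreover $p\beta J=q\varepsilon/(8\Delta_t)\le q/8$. Averaging over the search, the expected ratio $\Psi_{t+1}/\Psi_t$ is therefore at most $1-(1-p)(1-e^{-q/4})+q/8\le1-q/16$. This proves \eqref{eq:contract}.

\emph{Stopping.} Let $\tau$ be the first $t\le T$ with $\Delta_t\le\varepsilon$, or $\infty$ if there is none. Summing \eqref{eq:drift} from time $\tau$ gives $\E[\Delta_T\mathbf 1_{\{\tau\le T\}}]\le2\varepsilon$. Iterating \eqref{eq:contract} gives $\E[\Psi_T\mathbf 1_{\{\tau>T\}}]\le e^{-qT/16}\Psi_0=\Psi_0/(TK)^2$. Since $\Psi_0^2\le eHB^2/2$ and $\Delta_T\le(HD^2/2)^{1/2}\Psi_T$, we conclude that
\[
\E\Delta_T\le2\varepsilon+\frac{HBD}{(TK)^2},
\]
which proves \eqref{eq:main}.

For the last assertion, $T=\tilde\Theta(R)$ and $R\ge\tilde\Omega(1)$ ensure that $T\ge2cL^3$. The indicator in \eqref{eq:main} then vanishes unless $T<2c\alpha BL^3$, in which case $\frac12\le\exp(-T/(4c\alpha BL^3))$. So the first term of \eqref{eq:main} is at most $HB^2\exp(-R/\tilde O(\alpha B))$, as required.
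\end{proof}

\end{document}
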